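# Sharp Limits on the Monotonicity of Wasserstein Barycenters of Gaussian Process Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-sample test of Bellot and van der Schaar summarizes irregularly sampled time series by the Wasserstein barycenter of their Gaussian process posteriors, and its power is claimed to grow when sampling becomes denser. We determine how much of this claim can hold for trajectories with a common, fixed prior. Additional observations never raise the trace of the barycenter covariance, and we show that only functions of the trace share this property among continuous spectral summaries. For $n$ trajectories, the Schatten $p$-norm grows by at most the factor $n^{1-1/p}$, and this constant is optimal. If each trajectory starts with at most $m$ distinct observation times, the worst growth is of order $\min(n,m)^{1-1/p}$. In the Gaussian model on which the test's power analysis rests, the detection radius can therefore grow by a factor of order $\min(n,m)^{1/4}$, and no more. For a step-function prior with small noise and many trajectories, independent uniform observation times reach this order up to a logarithm. There the barycenter undergoes a phase transition, and a vanishing relative increase in the number of observations takes the power in that model from one to the significance level.

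## 1 Introduction

A two-sample test for time series asks whether two populations of curves have the same mean function,

$$\mathcal H_0:\mu_X=\mu_Y\qquad\text{versus}\qquad\mathcal H_1:\mu_X\neq\mu_Y, \tag{1}$$

when each curve is seen with noise at a few irregular times. Bellot and van der Schaar [4] replace each curve by its Gaussian process (GP) posterior and average the posteriors in Wasserstein space. The covariance of this barycenter sets both the null distribution and the power function of their robust mean discrepancy (RMD) test. They measure sparsity by its trace. Their Corollary 1 states that a more densely sampled population, having the smaller trace, gives more power.

Their argument passes from the trace to the variance in the direction of the alternative. This step is invalid for arbitrary operators, but one could hope to justify it for the operators that actually occur. An additional observation cannot raise the posterior variance of its trajectory in any direction, and it is natural to expect the same of the barycenter, at least up to a constant. We therefore ask what can happen to the barycenter when every trajectory keeps its observations and some receive more.

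The answer has three parts.

- **Bounds.** For $n$ trajectories with a common prior and at most $m$ distinct initial times each, the Schatten $p$-norm of the barycenter grows by at most $\min(n^{1-1/p},31m^{1-1/p})$. Suitable squared-exponential priors show that the first term is exact and that the minimum has the right order (Theorems 1 and 2).
- **Examples.** With independent uniform times and a step-function prior, denser sampling can remove all the power predicted by the model of [4] (Theorem 3). With the Brownian prior and chosen schedules, the growth is also unbounded (Theorem 4).
- **Only the trace is monotone.** For suitable priors and designs, one more observation per trajectory can move the barycenter arbitrarily close to any prescribed covariance of smaller trace, up to a common rotation (Theorem 5).

**Related work.** Barycenters of Gaussian measures were characterized in [1], and in infinite dimensions in [9, 10]. The closest work is that of Bhatia, Jain and Lim. They note that the barycenter of matrices is not monotone in the Loewner order [5], and they compare it with other means of the same matrices [5, 6]. Altschuler et al. [2] bound its extreme eigenvalues by those of the inputs. We know of no earlier sharp comparison between the barycenters of two ordered families, beyond the comparison of traces that follows directly from the multicoupling formulation. Our constructions borrow two ideas: the flat limit of GP regression [3], and the observation of Maunu, Le Gouic and Rigollet [11] that a matrix is the barycenter of its suitably normalized rank-one measurements.

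Minimax rates for the mean function can only improve with the sampling frequency [8, 12], since an optimal procedure may discard data. The losses found here come from summarizing the data by a barycenter.

## 2 Preliminaries

**Covariances.** A covariance is a positive trace-class operator on $L^2[0,1]$. We write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for its eigenvalues and $\preceq$ for the Loewner order. The Schatten norms are $\|\cdot\|_p$ for $1\le p\le\infty$. Thus $\|A\|_1=\operatorname{Tr}A$ and $\|A\|_2^2=\operatorname{Tr}A^2$, which are the two quantities that calibrate the RMD.

**Nested designs.** A trajectory has a GP prior with covariance $K$ and is observed with independent Gaussian errors of variance $\sigma^2>0$. A design is a finite list of observation times, with repetitions allowed. We write $V_i$ for the posterior covariance of trajectory $i$ under a sparse design, and $W_i$ for its posterior covariance under a dense design containing the sparse one. The prior and $\sigma^2$ are the same for both designs.

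If the current covariance $V$ has kernel $v$, one observation at $t$ subtracts $v(\cdot,t)\otimes v(\cdot,t)/(v(t,t)+\sigma^2)$. By the Cauchy–Schwarz inequality, the result $W$ satisfies

$$W\preceq V\preceq\big(1+v(t,t)/\sigma^2\big)W. \tag{2}$$

Hence $W_i\preceq V_i\preceq K$, and all three have the same null space. The rank of $K-V_i$ is at most the number of distinct times in the sparse design.

**Barycenters.** Let $F(Z,A)=\operatorname{Tr}(A^{1/2}ZA^{1/2})^{1/2}$. A barycenter of $A_1,\dots,A_n$, with positive weights $w_i$ summing to one, is a covariance minimizing

$$\mathcal J(Z)=\operatorname{Tr}Z-2\sum_i w_iF(Z,A_i). \tag{3}$$

Up to a constant, this is the average squared Wasserstein distance. A barycenter exists, and it is unique if some $A_i$ is injective on a closed subspace containing all the ranges [10]. For positive definite matrices, it is the unique positive definite solution of

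$$Z=\sum_i w_i\,(Z^{1/2}A_iZ^{1/2})^{1/2} \tag{4}$$

(see [1, 5]). We write $\bar V$ and $\bar W$ for the barycenters of the $V_i$ and the $W_i$, taken with the same weights. Trajectories with identical designs may be merged by adding their weights.

**Power.** We take both samples to follow the same designs, so that the pooled covariance of [4] is a single barycenter $C\ne0$. Under a root-$n$ local alternative $\xi$, the analysis in [4] treats the rescaled difference of the two samples as $G+\xi$ with $G\sim\mathcal{GP}(0,C)$. The resulting power is

$$\beta(C,\xi)=\mathbb P\big(\|G+\xi\|^2>c_\alpha\big), \tag{5}$$

where $c_\alpha$ is the upper $\alpha$ quantile of $\|G\|^2$. For fixed $0<\alpha<\beta_0<1$, the *detection radius* is

$$\rho(C)=\inf\{r:\ \beta(C,\xi)\ge\beta_0\text{ whenever }\|\xi\|\ge r\}.$$

All our statements about power refer to (5). We do not claim that this model gives the true sampling distribution of the RMD, and our results on barycenters do not depend on it.

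## 3 The cost of denser sampling

### 3.1 Bounds on the barycenter

**Theorem 1.** *Let $W_i\preceq V_i$, $i=1,\dots,n$, be covariances, where the $V_i$ have a common null space. Let the weights be arbitrary and $1\le p\le\infty$.*

*(a) For every integer $k\ge0$,*

$$\sum_{j\le k}\lambda_j(\bar W)\le\sum_{j\le nk}\lambda_j(\bar V),\qquad \sum_{j>nk}\lambda_j(\bar W)\le\sum_{j>k}\lambda_j(\bar V). \tag{6}$$

*In particular, $\operatorname{Tr}\bar W\le\operatorname{Tr}\bar V$ and $\|\bar W\|_p\le n^{1-1/p}\|\bar V\|_p$.*

*(b) If the $V_i$ are posteriors of a common prior, each based on at most $m\ge1$ distinct times, then*

$$\|\bar W\|_p\le31\,m^{1-1/p}\,\|\bar V\|_p.$$

The first inequality in (6) says that additional observations can gather the variance of at most $n$ principal components into one. The second says that the truncation level needed for a given absolute accuracy grows by at most a factor $n$. Part (a) allows each trajectory its own fixed hyperparameters. Part (b) is uniform in $n$, the prior, the noise level and the number of observations added.

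The next result shows that such gathering does occur. A squared-exponential prior has kernel $a^2\exp\{-(s-t)^2/(2\ell^2)\}$.

**Theorem 2.** *Let $n\ge d\ge2$ and $\varepsilon>0$. There are a squared-exponential prior, a noise variance, and nested designs for $n$ equally weighted trajectories, each sparse design having $d$ distinct times, such that*

$$\|\bar V-P\|_1<\varepsilon,\qquad\|\bar W-d\,u\otimes u\|_1<\varepsilon.$$

*Here $P$ is the orthogonal projection onto the polynomials of degree less than $d$, and $u$ is such a polynomial of norm one.*

The ratio $\|\bar W\|_p/\|\bar V\|_p$ thus approaches $d^{1-1/p}$. Taking $d=n$ shows that the constant $n^{1-1/p}$ is optimal for every $n$ and $p$. Taking $d=\min(n,m)$ shows that the two parts of Theorem 1 together give the right order.

In the construction, each trajectory is uncertain about a different one of $d$ orthogonal modes, and the barycenter treats these modes as independent. The added observations remove a small residual uncertainty and tilt the modes slightly towards each other. The optimal coupling then makes them perfectly correlated.

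### 3.2 Worst-case loss of power

The detection radius satisfies $\rho(C)^2\asymp\|C\|_2$, as is familiar from high-dimensional mean testing [7]. Theorems 1 and 2 therefore give the sharp replacement for Corollary 1 of [4].

**Corollary 1.** *Let $n,m\ge2$. Consider all nonzero common priors, all noise variances, and all nested designs for $n$ equally weighted trajectories with at most $m$ distinct times in each sparse design. Over this class,*

$$c\,\min(n,m)^{1/4}\le\sup\frac{\rho(\bar W)}{\rho(\bar V)}\le c'\min(n,m)^{1/4},$$

*where $c,c'>0$ depend only on $\alpha$ and $\beta_0$.*

## 4 Examples

Theorem 2 chooses both the observation times and the prior. We now give up each of these freedoms in turn, and then show that a very small change to the posteriors can be enough.

### 4.1 Uniformly random observation times

The simulations in [4] draw times uniformly and vary their number, so we do the same. Partition $[0,1]$ into intervals $I_1,\dots,I_d$ of length $h=1/(d+1/d)$ and one interval $I_0$ of length $h/d$. The prior is

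$$f=\sum_{j=0}^d\zeta_j1_{I_j}, \tag{7}$$

where the $\zeta_j$ are independent standard normal variables conditioned to sum to zero. A posterior covariance depends only on the number of observations in each interval. The population barycenter is therefore a barycenter of finitely many covariances, weighted by their probabilities. It is the almost sure limit of the empirical barycenter as the number of trajectories grows, by Lemma 1 below.

**Theorem 3.** *There is a constant $\theta_*>0$ with the following property. Fix $\theta_V>\theta_*>\theta_W>0$. Under the prior (7), observe each trajectory at*

$$m_V=\lceil d\log(d/\theta_V)\rceil\qquad\text{or}\qquad m_W=\lceil d\log(d/\theta_W)\rceil$$

*independent uniform times. Let $\bar V$ and $\bar W$ be the respective population barycenters. They have the same eigenfunctions. If the noise variance $\sigma_d^2>0$ is small enough, then as $d\to\infty$:*

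*(a) $\|\bar V\|_p\asymp d^{-3+1/p}$ and $\|\bar W\|_p\asymp d^{-2}$ for $1\le p\le\infty$;*

*(b) uniformly over all $\xi$ with $\|\xi\|^2=d^{-9/4}$,*

$$\beta(\bar V,\xi)\to1\qquad\text{and}\qquad\beta(\bar W,\xi)\to\alpha.$$

Here $m_W/m_V\to1$. The two populations have the same prior, noise and eigenfunctions, and the denser one has the smaller trace. Nevertheless, power is lost in every direction at once, contrary to Corollary 1 of [4]. Since $d\sim m_V/\log m_V$, the example also attains Theorem 1(b) up to a logarithmic factor.

The parameter $\theta$ is the limiting mean number of long intervals that a trajectory misses. Above $\theta_*$, the barycenter spreads its variance over about $d$ directions. Below $\theta_*$, a positive fraction of the variance lies in a single direction.

### 4.2 The Brownian prior

**Theorem 4.** *Let the prior be standard Brownian motion, and fix any $\sigma^2>0$. For every $r\ge1$ there is a population following $r+2$ schedules, with rational weights, in which adding observations to one schedule gives*

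$$\|\bar W\|_2\ge0.94\sqrt r\,\|\bar V\|_2.$$

The upper bound from Theorem 1(a) is $\sqrt{r+2}$. For large $r$, this single standard prior thus achieves about 94% of the worst case over all priors.

### 4.3 One additional observation

**Theorem 5.** *Let $d\ge2$, let $A$ and $B$ be positive definite $d\times d$ matrices, and suppose that $1<\operatorname{Tr}B/\operatorname{Tr}A<\kappa$. There is an isometry $U:\mathbb R^d\to L^2[0,1]$ for which the following holds. For every $\varepsilon>0$ there are a squared-exponential prior, a noise variance and designs for $d^2$ equally weighted trajectories, each of which then receives exactly one more observation, such that*

$$W_i\preceq V_i\preceq\kappa W_i,\qquad\|\bar V-UBU^*\|_1<\varepsilon,\qquad\|\bar W-UAU^*\|_1<\varepsilon.$$

When the two traces are close, $\kappa$ can be close to one. No individual posterior variance then changes appreciably in any direction, while the shapes of the two barycenters are unrelated.

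**Corollary 2.** *Let $\Phi$ be a real function on covariances that is continuous in trace norm and depends only on the nonzero eigenvalues. Then $\Phi(\bar W)\le\Phi(\bar V)$ for all common priors, noise variances and nested designs if and only if $\Phi$ is a nondecreasing function of the trace.*

The measure of sparsity chosen in [4] is therefore essentially the only monotone one of this kind. The detection radius, however, is governed by a different norm.

## 5 Conclusions

We have determined how far the barycenter of GP posteriors can deteriorate when observations are added under a fixed common prior. Its trace never grows. Its Hilbert–Schmidt norm can grow by order $\min(n,m)^{1/2}$, and the detection radius in the model of [4] by order $\min(n,m)^{1/4}$. Under the same model, the arithmetic mean of the posterior covariances would avoid this effect up to constants, because it preserves the Loewner order. Each of our examples chooses either the prior or the times. Whether unbounded growth can occur for one fixed stationary prior with uniform times remains open.

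## Appendix A: Theoretical results

Call an operator $M$ *admissible* for $(A_i)$ if $M=\sum_iw_iM_i$, where the $M_i$ map a common separable Hilbert space into $L^2[0,1]$ and $M_iM_i^*\preceq A_i$. By convexity, $MM^*\preceq\sum_iw_iA_i$. The first lemma is a form of the Procrustes description and stability of barycenters [5, 10].

**Lemma 1.** *(i) The barycenters of $(A_i)$ are exactly the operators $MM^*$ with $M$ admissible and $\|M\|_2$ maximal.*

*(ii) Suppose that the weights converge and the covariances converge in trace norm. Then every sequence of corresponding barycenters has a subsequence converging in trace norm to a barycenter of the limit.*

**Proof.** (i) The condition $M_iM_i^*\preceq A_i$ means that $M_i=A_i^{1/2}D_i$ for a contraction $D_i$. For a Hilbert–Schmidt operator $R$, duality gives $F(RR^*,A_i)=\|R^*A_i^{1/2}\|_1=\max\langle R,M_i\rangle$. Hence

$$\mathcal J(RR^*)=\min_M\big(\|R-M\|_2^2-\|M\|_2^2\big),$$

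where $M$ is admissible with the same domain as $R$. Let $RR^*$ be a barycenter and let $M$ attain this minimum. For every admissible $M'$,

$$\|R-M\|_2^2-\|M\|_2^2\le\mathcal J(M'M'^*)\le-\|M'\|_2^2.$$

Taking $M'=M$ gives $R=M$. It follows that $\|M\|_2$ is maximal, and that every maximal $M'$ also yields a barycenter.

(ii) For a covariance $Z$ and a finite-rank projection $P$,

$$\|Z-PZP\|_1\le2\big(\operatorname{Tr}Z\cdot\operatorname{Tr}(I-P)Z\big)^{1/2}.$$

The barycenters are dominated by the arithmetic means, which converge in trace norm. The right side can therefore be made uniformly small, so the barycenters are relatively compact. The inequality $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ shows that $F$ is jointly continuous. Every limit point thus minimizes the limiting objective. ∎

**Proof of Theorem 1.** *Reduction to matrices.* By Lemma 1, $\bar W=MM^*$ with $M$ admissible for $(W_i)$, and hence for $(V_i)$. We prove the inequalities for every $M$ admissible for $(V_i)$.

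Work on the orthogonal complement of the common null space, and take finite-rank projections $P_N$ increasing to the identity. The matrices $P_NV_iP_N$ are positive definite, and $P_NM$ is admissible for them. Their barycenters converge to $\bar V$ by Lemma 1 and uniqueness, and $P_NMM^*P_N\to MM^*$, both in trace norm. Compression also preserves the conditions $V_i\preceq K$ and $\operatorname{rank}(K-V_i)\le m$. We may therefore assume that the $V_i$ are positive definite matrices.

Write $x_j=\lambda_j(\bar V)$, extended by zeros, and set

$$T_i=\bar V^{-1/2}(\bar V^{1/2}V_i\bar V^{1/2})^{1/2}\bar V^{-1/2},\qquad R_i=T_i\bar V^{1/2}.$$

Then $T_i\succ0$ and $R_iR_i^*=T_i\bar VT_i=V_i$. Equation (4) gives $\sum_iw_iT_i=I$. We can write $M=\sum_iw_iR_iD_i$ with contractions $D_i$. The row operator $(\sqrt{w_i}\,T_i^{1/2})_i$ has norm one, so for any operators $G_i$,

$$\Big\|\sum_iw_iT_i^{1/2}G_i\Big\|_2^2\le\sum_iw_i\|G_i\|_2^2. \tag{8}$$

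*Part (a).* Let $P$ project onto the $k$ leading eigenvectors of $MM^*$, and let $Q_i$ project onto the range of $T_i^{1/2}P$. Then $PT_i^{1/2}=PT_i^{1/2}Q_i$. Applying (8) to $G_i=Q_iT_i^{1/2}\bar V^{1/2}D_i$ gives

$$\|PM\|_2^2\le\operatorname{Tr}(H\bar V),\qquad H=\sum_iw_iT_i^{1/2}Q_iT_i^{1/2}.$$

Since $0\preceq H\preceq I$ and $\operatorname{rank}H\le nk$, the right side is at most $\sum_{j\le nk}x_j$. This is the first inequality in (6).

Next let $\Pi$ project onto the $k$ leading eigenvectors of $\bar V$. The operator $M'=\sum_iw_iR_i\Pi D_i$ has rank at most $nk$. By (8),

$$\|M-M'\|_2^2\le\sum_iw_i\operatorname{Tr}\big(T_i\bar V(I-\Pi)\big)=\sum_{j>k}x_j.$$

The Eckart–Young theorem gives the second inequality. The case $k=0$ reads

$$\|M\|_2^2\le\operatorname{Tr}\bar V\quad\text{for every admissible }M. \tag{9}$$

By the first inequality, the eigenvalues of $MM^*$ are weakly majorized by the sums of consecutive blocks of $n$ of the $x_j$. By Hölder's inequality, these block sums have $\ell^p$ norm at most $n^{1-1/p}\|\bar V\|_p$.

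*Part (b).* Put $S=\sum_{j\le m}x_j$, so that $S\le m^{1-1/p}\|\bar V\|_p$. If the dimension is at most $3m$, then (9) gives $\|MM^*\|_p\le3S$. Assume that it is larger.

*Step 1: the barycenter retains the tail of the prior.* We claim that

$$\lambda_{s+2m}(K)\le4x_{s+1}\qquad(s\ge0). \tag{10}$$

We may assume that $\lambda:=\lambda_{s+2m}(K)>0$. Within the span of the $s+2m$ leading eigenvectors of $K$, choose a $2m$-dimensional subspace $E$ orthogonal to the $s$ leading eigenvectors of $\bar V$. The matrix $V_i^{-1}-K^{-1}$ has rank at most $m$, so it vanishes on a subspace $E_i\subset E$ of dimension at least $m$.

For a unit vector $z\in E_i$ we have $z^\top V_i^{-1}z\le1/\lambda$ and $z^\top\bar Vz\le x_{s+1}$. Therefore

$$\frac1{z^\top T_iz}\le z^\top T_i^{-1}z=\langle\bar V^{1/2}z,R_i^{-1}z\rangle\le\big(z^\top\bar Vz\cdot z^\top V_i^{-1}z\big)^{1/2}\le\sqrt{x_{s+1}/\lambda}.$$

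The compression of $T_i$ to $E$ thus has trace at least $m\sqrt{\lambda/x_{s+1}}$. The weighted average of these traces is $2m$, because $\sum_iw_iT_i=I$. This proves (10).

*Step 2: an exchange argument.* Now let $\Pi$ project onto the $3m$ leading eigenvectors of $K$, and put $\Pi'=I-\Pi$ and $\lambda=\lambda_{3m+1}(K)$. By (10), $\lambda\le4x_{m+1}\le4S/m$. Since $V_i\preceq K$, we have $\|\Pi'R_i\|_\infty\le\sqrt\lambda$. Averaging gives $\|\Pi'\bar V^{1/2}\|_\infty\le\sqrt\lambda$.

Let $Q_i$ project onto the range of $R_i^*\Pi$, so that $\Pi R_iQ_i=\Pi R_i$ and $\operatorname{rank}Q_i\le3m$. The block row $[\,Q_iD_i,\ I-Q_i\,]$ is a contraction. Hence

$$\widetilde M=\sum_iw_iR_i\,[\,Q_iD_i,\ I-Q_i\,]$$

is admissible. Applying $\Pi$ to its first block gives $\Pi M$. Applying $\Pi'$ to its second block gives $\Pi'\bar V^{1/2}-\Delta$, where $\Delta=\sum_iw_i\Pi'R_iQ_i$ satisfies $\|\Delta\|_1\le3m\sqrt\lambda$. By (9),

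$$\operatorname{Tr}\bar V\ge\|\Pi M\|_2^2+\|\Pi'\bar V^{1/2}-\Delta\|_2^2\ge\|\Pi M\|_2^2+\operatorname{Tr}(\Pi'\bar V)-6m\lambda.$$

It follows that $\|\Pi M\|_2^2\le\operatorname{Tr}(\Pi\bar V)+6m\lambda\le3S+24S=27S$.

*Step 3: conclusion.* We have $\Pi'MM^*\Pi'\preceq\Pi'K\Pi'$, and (10) bounds the $j$th eigenvalue of the latter by $4x_j$. Splitting $M^*M=M^*\Pi M+M^*\Pi'M$ gives

$$\|MM^*\|_p\le\|\Pi M\|_2^2+\|\Pi'MM^*\Pi'\|_p\le27S+4\|\bar V\|_p\le31m^{1-1/p}\|\bar V\|_p.\qquad∎$$

**Proof of Corollary 1.** By Theorem 1, and Theorem 2 with $d=\min(n,m)$, it suffices to show that $\rho(C)^2\asymp\|C\|_2$. We include the standard argument.

The variable $\|G+\xi\|^2$ has mean $\operatorname{Tr}C+\|\xi\|^2$ and variance at most $2\|C\|_2^2+4\|C\|_2\|\xi\|^2$. Chebyshev's inequality first gives $c_\alpha\le\operatorname{Tr}C+\sqrt{2/\alpha}\,\|C\|_2$. It then gives, for $t=\|\xi\|^2/\|C\|_2>\sqrt{2/\alpha}$,

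$$1-\beta(C,\xi)\le\frac{2+4t}{(t-\sqrt{2/\alpha})^2}. \tag{11}$$

This is the upper bound on $\rho(C)$.

For the lower bound, let $(\lambda_j,\psi_j)$ be the eigenpairs of $C$. Take $\xi=\epsilon\|C\|_2^{-1/2}\sum_j\pm\lambda_j\psi_j$ with independent uniform signs, so that $\|\xi\|^2=\epsilon^2\|C\|_2$. Under the null, the likelihood ratio of this mixture has second moment

$$\prod_j\cosh\big(\epsilon^2\lambda_j/\|C\|_2\big)\le e^{\epsilon^4/2}.$$

The average power is therefore at most $\alpha+(e^{\epsilon^4/2}-1)^{1/2}$, which is below $\beta_0$ for small $\epsilon$. ∎

## Appendix B: Squared-exponential priors

Let $\tau_1,\dots,\tau_d\in(0,1)$ be the Gauss–Legendre nodes and $\omega_1,\dots,\omega_d$ their weights. Let $\phi_j$ be the polynomial of degree $d-1$ with $\phi_j(\tau_k)=\omega_j^{-1/2}1\{j=k\}$. The quadrature is exact up to degree $2d-1$, so the $\phi_j$ are orthonormal.

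We identify $v\in\mathbb R^d$ with the polynomial $v(t)=v^\top\phi(t)$, and $d\times d$ matrices with the corresponding operators. If $v$ is close to a coordinate vector $e_j$, it has $d-1$ simple roots in $(0,1)$.

For a design $t_1,\dots,t_N$ with at least $d$ distinct times, define the *flat posterior*

$$\Sigma=\sigma^2\Big(\sum_k\phi(t_k)\phi(t_k)^\top\Big)^{-1}.$$

The next lemma is an instance of the flat limit studied in [3].

**Lemma 2.** *Fix such a design and $\sigma^2$. As $\ell\to\infty$ with $a^2=\ell^{2d-1}$, the squared-exponential posterior covariance converges to $\Sigma$, both in trace norm and uniformly as a kernel.*

**Proof.** Expanding $e^{st/\ell^2}$ shows that the prior is $\sum_{j\ge0}\gamma_jt^je^{-t^2/(2\ell^2)}$, with independent $\gamma_j\sim\mathcal N(0,\ell^{2d-1-2j}/j!)$. Write it as $f_1+f_2$, where $f_1$ contains the terms with $j<d$. The prior precision of $(\gamma_j)_{j<d}$ tends to zero, and $\sup_t\operatorname{Var}f_2(t)=O(1/\ell)$.

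The data form a linear model for $(\gamma_j)_{j<d}$. Its design matrix tends to a Vandermonde matrix of full column rank. Its error covariance, which includes $f_2$, tends to $\sigma^2I$. Hence the posterior covariance of $f_1$ converges to $\Sigma$ in both senses. The posterior variance of $f_2$ is at most its prior variance, and the cross terms vanish by the Cauchy–Schwarz inequality. ∎

We also use a consequence of block inversion. If $Q\succeq0$ has null space spanned by $v$, and $Q_0\succeq0$ satisfies $v^\top Q_0v>0$, then

$$(Q_0+LQ)^{-1}\to\frac{vv^\top}{v^\top Q_0v}\qquad(L\to\infty). \tag{12}$$

This describes the effect of $L$ observations at each of $d-1$ distinct roots of $v$.

**Proof of Theorem 2.** Divide the trajectories into $d$ nonempty groups, with total weights $\pi_j$. Put $N_j=\lceil\sigma^2\pi_j^2\omega_j\rceil$ and $b_j=\sigma^2\omega_j/N_j$. Fix $\sigma^2$ so large that every $\pi_j^2b_j$ is close to one.

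In the sparse design, group $j$ is observed $N_j$ times at $\tau_j$ and $L$ times at every other node. Its flat posterior $B_j$ is diagonal, with $j$th entry $b_j$ and other entries $\sigma^2\omega_k/L$. By (4), the barycenter is $(\sum_j\pi_jB_j^{1/2})^2$. This tends to $\operatorname{diag}(\pi_j^2b_j)$ as $L\to\infty$. Fix $L$ so large that it is close to $P$.

Let $v_j=e_j+\delta\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$ and $\delta>0$ is small. In the dense design, group $j$ receives $L'$ further observations at each root of $v_j$. By (12), as $L'\to\infty$ its flat posterior tends to $z_jz_j^\top$, where

$$z_j=v_j/(v_j^\top B_j^{-1}v_j)^{1/2}.$$

An admissible operator for this limiting family has the form $M=\sum_j\pi_jz_j\otimes y_j$ with $\|y_j\|\le1$, and

$$\|M\|_2^2=\sum_{j,k}\pi_j\pi_k\langle z_j,z_k\rangle\langle y_j,y_k\rangle.$$

All the $\langle z_j,z_k\rangle$ are positive. The maximum is therefore attained exactly when the $y_j$ equal one common unit vector. By Lemma 1, the unique barycenter is $zz^\top$ with $z=\sum_j\pi_jz_j$.

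As $\delta\to0$, we have $z\to(\pi_j\sqrt{b_j})_j$, which is close to $\mathbf 1$. Fix $\delta$ so small that $zz^\top$ is close to $d\,uu^\top$, where $u=\mathbf 1/\sqrt d$. Finally take $L'$ large, and then $\ell$ large. Lemmas 1(ii) and 2 transfer both approximations to the squared-exponential posteriors. ∎

**Proof of Theorem 5.** Let $\eta=\operatorname{Tr}B/\operatorname{Tr}A\in(1,\kappa)$. The symmetric matrix $B-\eta A$ has trace zero, so it has zero diagonal in some orthonormal basis. Let $U$ send this basis to $(\phi_j)$, and work in these coordinates.

Consider the $d^2$ vectors

$$e_j\quad(1\le j\le d),\qquad e_j+\delta e_k,\quad e_k-\delta e_j\quad(j<k).$$

Their outer products span the symmetric matrices and sum to a multiple of the identity. Rescale them by a common factor to obtain $v_1,\dots,v_n$, with $n=d^2$ and $n^{-1}\sum_iv_iv_i^\top=P$. Put $a_i=v_i^\top Av_i$ and $b_i=v_i^\top Bv_i$. For small $\delta>0$, each $v_i$ has $d-1$ simple roots in $(0,1)$, and $1<b_i/a_i<\kappa$.

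For the family $b_iv_iv_i^\top$, the objective (3) equals, up to a constant,

$$\operatorname{Tr}(I-P)Z+\frac1n\sum_i\Big(\sqrt{\langle v_i,Zv_i\rangle}-\sqrt{b_i}\Big)^2.$$

This is the identity underlying [11]. The expression vanishes only at $Z=B$, so $B$ is the unique barycenter. Likewise, $A$ is the unique barycenter of the family $a_iv_iv_i^\top$.

For small $\sigma^2$, the intermediate value theorem gives times $s_i$ and $s_i'$ with

$$v_i(s_i)^2=\sigma^2/b_i,\qquad v_i(s_i')^2=\sigma^2/a_i-\sigma^2/b_i.$$

In the sparse design, trajectory $i$ is observed once at $s_i$ and $L$ times at each root of $v_i$. The additional observation is at $s_i'$. By (12), the two flat posteriors tend to $b_iv_iv_i^\top$ and $a_iv_iv_i^\top$. The factor in (2) tends to

$$1+b_iv_i(s_i')^2/\sigma^2=b_i/a_i<\kappa.$$

Take $L$ large, then $\ell$ large, and apply Lemmas 1(ii) and 2. ∎

**Proof of Corollary 2.** Sufficiency follows from Theorem 1(a). For necessity, let $\varepsilon\to0$ in Theorem 5. This gives $\Phi(A)\le\Phi(B)$ whenever $A$ and $B$ are supported and positive definite on a common subspace of finite dimension at least two, and $\operatorname{Tr}A<\operatorname{Tr}B$. Every pair of covariances with $\operatorname{Tr}A\le\operatorname{Tr}B$ is a trace-norm limit of such pairs. Hence $\operatorname{Tr}A\le\operatorname{Tr}B$ implies $\Phi(A)\le\Phi(B)$. ∎

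## Appendix C: Uniform observation times

**Proof of Theorem 3.** Fix $\theta>0$ and take $m=\lceil d\log(d/\theta)\rceil$ observations per trajectory.

*Step 1: symmetry.* The vector $\zeta=(\zeta_1,\dots,\zeta_d)$ has precision matrix $I+\mathbf 1\mathbf 1^\top$. We have $f=J\zeta$, where

$$J\zeta=\sum_{j\ge1}\zeta_j(1_{I_j}-1_{I_0}),\qquad J^*J=h(I+uu^\top),\qquad u=\mathbf 1/\sqrt d.$$

For $\sigma>0$ the barycenter is unique and supported on the range of $J$. Permuting $I_1,\dots,I_d$ preserves the prior and the law of the design, so it preserves the barycenter. An invariant covariance $Z$ has one eigenvalue on $Ju$ and one on $J(u^\perp)$. This proves the claim about eigenfunctions. We write these eigenvalues as

$$hc/d\ \text{ on }Ju,\qquad ha/d^2\ \text{ on }J(u^\perp), \tag{13}$$

with $a,c\ge0$. Then

$$\operatorname{Tr}Z=\frac hd\big[(1-1/d)a+c\big],\qquad J^*ZJ=\frac{h^2}{d^2}\big[a(I-uu^\top)+2c\,\mathbf 1\mathbf 1^\top\big].$$

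*Step 2: the noiseless objective.* Let $S\subset\{1,\dots,d\}$ index the long intervals that receive no observation, and let $N=|S|$. As $\sigma\to0$, the posterior covariance of $\zeta$ tends to a matrix $\Sigma$ supported on $\mathbb R^S$. It has eigenvalue one on the vectors of $\mathbb R^S$ orthogonal to $\mathbf 1_S$. On $\mathbf 1_S$, its eigenvalue is $1/(1+N)$ if $I_0$ receives no observation, and zero otherwise.

Let $\chi$ indicate that $N\ge1$ and $I_0$ receives no observation. We have $F(Z,J\Sigma J^*)=\operatorname{Tr}(\Sigma^{1/2}J^*ZJ\Sigma^{1/2})^{1/2}$. The noiseless objective is therefore $(h/d)\Psi_d(a,c)$, where

$$\Psi_d(a,c)=\Big(1-\frac1d\Big)a+c-2\,\mathbb E\bigg[(N-1)_+\sqrt a+\chi\sqrt{\frac{a(1-N/d)+2cN}{1+N}}\bigg].$$

By Lemma 1(ii), as $\sigma\to0$ the parameters $(a,c)$ of the barycenter approach the set of minimizers of $\Psi_d$.

*Step 3: the limit in $d$.* The $k$th factorial moment of $N$ is $d(d-1)\cdots(d-k+1)(1-kh)^m$, which tends to $\theta^k$. So $N$ converges in law to a Poisson variable $\nu$ with mean $\theta$, and its second moments are bounded. The probability that $I_0$ is observed is at most $mh/d\to0$. Thus $\Psi_d$ converges, uniformly on compact subsets of $[0,\infty)^2$, to

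$$\Psi(a,c)=a+c-2\,\mathbb E\bigg[(\nu-1)_+\sqrt a+1\{\nu\ge1\}\sqrt{\frac{a+2c\nu}{1+\nu}}\bigg].$$

Every term of $\Psi$ is convex. The terms $-\sqrt a$ and $-\sqrt{a+2c}$ have positive coefficients, so $\Psi$ is strictly convex. Also, $\Psi_d(a,c)\ge(a+c)/2-C_0\sqrt{a+c}$ with $C_0$ independent of $d$. Any minimizers $(a_d,c_d)$ of $\Psi_d$ therefore converge to the unique minimizer $(a_\theta,c_\theta)$ of $\Psi$.

*Step 4: the transition.* On the axis $c=0$, the function $\Psi$ is minimized at $a^\circ>0$, where

$$\sqrt{a^\circ}=\mathbb E\big[\nu-1+(1+\nu)^{-1/2}\big].$$

At this point,

$$\partial_c\Psi(a^\circ,0)=1-\frac2{\sqrt{a^\circ}}\,\mathbb E\frac\nu{\sqrt{1+\nu}}=-\frac{\mathbb E\,g(\nu)}{\sqrt{a^\circ}},\qquad g(k)=\frac{2k-1}{\sqrt{1+k}}-(k-1).$$

By convexity, $c_\theta>0$ exactly when $\mathbb E\,g(\nu)>0$.

We have $g(0)=0$. For $k\ge1$, squaring shows that $g(k)$ has the sign of $-(k^2-5k+3)$. It is positive for $k\le4$ and negative for $k\ge5$. Hence

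$$\theta^{-9/2}e^\theta\,\mathbb E\,g(\nu)=\sum_{k\ge1}\frac{g(k)}{k!}\,\theta^{k-9/2}$$

decreases strictly from $+\infty$ to $-\infty$. Define $\theta_*$ as its unique zero.

If $\theta<\theta_*$, then $c_d\to c_\theta>0$.

If $\theta>\theta_*$, then $a_d\to a^\circ$, and

$$\partial_c\Psi_d(a_d,0)=1-\frac2{\sqrt{a_d}}\,\mathbb E\frac{\chi N}{\sqrt{(1+N)(1-N/d)}}\ \longrightarrow\ \partial_c\Psi(a^\circ,0)>0.$$

To justify this limit, note that $\chi=1$ implies $N\le d-1$, and hence $(1+N)(1-N/d)\ge1$. The integrand is therefore at most $N$, which is uniformly integrable. Convexity in $c$ now gives $c_d=0$ for all large $d$.

*Step 5: norms and power.* Choose $\sigma_d$ so small that, for both $\theta_V$ and $\theta_W$, the parameters of the barycenter are within $1/d$ of a minimizer of $\Psi_d$. Recall that $h\sim1/d$.

By (13), $\bar V$ has $d-1$ eigenvalues of order $d^{-3}$ and one more that is $O(d^{-3})$. The operator $\bar W$ has one eigenvalue asymptotic to $c_{\theta_W}d^{-2}$, and its trace is $O(d^{-2})$. This proves (a).

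Let $\|\xi\|^2=d^{-9/4}$. Then $\|\xi\|^2/\|\bar V\|_2\to\infty$, so $\beta(\bar V,\xi)\to1$ by (11).

For $G\sim\mathcal{GP}(0,\bar W)$, the variable $d^2\|G\|^2$ converges in law to $a_{\theta_W}+c_{\theta_W}\chi_1^2$, which has a continuous distribution. Since $d\|\xi\|\to0$, we have $d^2(\|G+\xi\|^2-\|G\|^2)\to0$ in probability, uniformly in $\xi$. Hence $\beta(\bar W,\xi)\to\alpha$. ∎

## Appendix D: Brownian motion

**Proof of Theorem 4.** Let $f$ be Brownian motion, with covariance $K$, and let $E\subset[0,1]$ be closed. Observe more and more points of a countable dense subset of $E$, each more and more often. By martingale convergence, the posterior covariance tends in trace norm to the covariance of $f$ given $f|_E$. By Lemma 1(ii), it therefore suffices to use exact observation on nested closed sets, and to prove the inequality with a constant above $0.94$ for all barycenters.

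Let $I_1,\dots,I_r$ be consecutive open intervals of length $h<1/(2r)$, starting at $1/2$. Let $\Gamma_i$ be the covariance of a Brownian bridge on $I_i$. The sparse schedules are as follows.

- Schedule $i\in\{1,\dots,r\}$ observes the complement of $I_i$. Its posterior covariance is $\Gamma_i$, and its weight is proportional to $1$.
- Schedule $r+1$ observes the complement of $\bigcup_iI_i$. Its posterior covariance is $\Gamma=\sum_i\Gamma_i$, and its weight is proportional to $\eta$.
- Schedule $0$ observes nothing, and its weight is proportional to $\eta'$.

In the dense design, schedule $r+1$ observes all of $[0,1]$ and has covariance zero.

*The sparse barycenter.* When $\eta'=0$, the barycenter is unique because $\Gamma$ is injective on $L^2(\bigcup_iI_i)$. The choices $M_i=\Gamma_i^{1/2}$ and $M_{r+1}=\Gamma^{1/2}$ maximize all the inner products $\langle M_i,M_j\rangle$ simultaneously. By Lemma 1, as $\eta'\to0$,

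$$\bar V\to\Big(\frac{1+\eta}{r+\eta}\Big)^2\Gamma.$$

The eigenvalues of $\Gamma_i$ are $h^2/(\pi k)^2$ for $k\ge1$, so $\|\Gamma\|_2=h^2\sqrt{r/90}$.

*The dense barycenter.* Here $M_1,\dots,M_r$ have orthogonal ranges, so the quantity to be maximized is proportional to

$$\sum_{i=1}^r\|M_i\|_2^2+\eta'^2\|M_0\|_2^2+2\eta'\sum_{i=1}^r\langle M_i,M_0\rangle.$$

All terms can be maximized at once, by coupling each bridge optimally with the same Brownian motion. For $\eta'>0$, every maximizer must therefore maximize each term. So $\bar W$ is the covariance of

$$\frac{\sum_iZ_i+\eta'f}{r+\eta+\eta'},$$

where each $Z_i$ is a bridge on $I_i$ that maximizes $\mathbb E\langle Z_i,f\rangle$.

Consider the standard normal variables $\zeta=\sqrt2f(1/2)$ and $\zeta_i=(12/h^3)^{1/2}\int Z_i$. We have $\mathbb E\|Z_i\|^2=h^2/6$ and $\mathbb E\|(f-f(1/2))1_{I_i}\|^2\le rh^2$. Hence, for every coupling,

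$$\mathbb E\langle Z_i,f\rangle=(h^3/24)^{1/2}\,\mathbb E\zeta\zeta_i+O(\sqrt r\,h^2).$$

There is a coupling with $\zeta_i=\zeta$, so optimality forces $\mathbb E\zeta\zeta_i\to1$ as $h\to0$.

At distance $t$ from the left end of $I_i$, the function $\Gamma_i1$ equals $t(h-t)/2$. Thus

$$\|\mathbb E\,\zeta_iZ_i\|^2=\frac{h^5/120}{h^3/12}=\frac{h^2}{10},\qquad\|\mathbb E(\zeta-\zeta_i)Z_i\|=o(h).$$

The largest eigenvalue of the covariance of $\sum_iZ_i$ is therefore at least

$$\Big\|\mathbb E\,\zeta\sum_iZ_i\Big\|^2=(1+o(1))\,\frac{rh^2}{10}.$$

Choose $h$ small, then a small rational $\eta>0$, then a small rational $\eta'>0$. The resulting lower bound on $\|\bar W\|_2/\|\bar V\|_2$ approaches

$$\frac{rh^2/10}{h^2\sqrt{r/90}}=\sqrt{0.9\,r}>0.94\sqrt r.\qquad∎$$

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, 43(2):904–924, 2011.

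[2] J. M. Altschuler, S. Chewi, P. Gerber and A. J. Stromme. Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent. arXiv:2106.08502, 2021.

[3] S. Barthelmé, P.-O. Amblard, N. Tremblay and K. Usevich. Gaussian process regression in the flat limit. *The Annals of Statistics*, 51(6), 2023.

[4] A. Bellot and M. van der Schaar. A robust two-sample test for time series data. Preprint.

[5] R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37(2):165–191, 2019.

[6] R. Bhatia, T. Jain and Y. Lim. Inequalities for the Wasserstein mean of positive definite matrices. *Linear Algebra and its Applications*, 576:108–123, 2019.

[7] G. Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. Preprint, 2021.

[8] T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *The Annals of Statistics*, 39(5):2330–2355, 2011.

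[9] A. Mallasto and A. Feragen. Learning from uncertain curves: the 2-Wasserstein metric for Gaussian processes. In *Advances in Neural Information Processing Systems*, 2017.

[10] V. Masarotto, V. M. Panaretos and Y. Zemel. Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. *Sankhyā A*, 81:172–213, 2019.

[11] T. Maunu, T. Le Gouic and P. Rigollet. Bures–Wasserstein barycenters and low-rank matrix recovery. arXiv:2210.14671, 2022.

[12] B. Mostafaiy and M. A. Dawood. Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307, 2026.
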